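\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\train}{\mathrm{train}}
\newcommand{\test}{\mathrm{test}}
\newcommand{\rhoavg}{\bar\rho_{\train}}
\newcommand{\wh}{\hat w^\lambda}
\DeclareMathOperator{\sign}{sign}

\title{A One-Identity Proof of the Shortcut Transition\\ in a Minimal Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A classifier trained on one invariant bit and one shortcut bit may predict from
the shortcut alone. \citet{li2026} proved that ridge-logistic regression does
so, at every penalty strength, when the shortcut has the larger training
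correlation with the label. We give a shorter proof of the full theorem. Take
the inner product of the zero-gradient equation with an input. One side has the
sign of the learned score, and the other is a vote of the two bits weighted by
their correlations. The argument needs no expansion of the objective, no change
of variables, and no independence assumption. It also gives the exact sign
boundary, a short proof of the companion deterministic theorem, and a
finite-sample version of the transition.
\end{abstract}

\section{Introduction}

A feature that predicts the label during training may stop doing so on a new
family of data. Whether this causes out-of-distribution (OOD) errors depends on
which feature controls the learned decision. \citet{li2026} settles that
question for ridge-logistic regression on two bits, an invariant coordinate $Z$
and a shortcut coordinate $S$. Write $\gamma>0$ and $\rhoavg$ for their training
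correlations with the label. The main theorem of that paper says that the
classifier outputs $S$ whenever $\rhoavg>\gamma$, and it gives the resulting
test risk.

The model is the two-bit environment of \citet{kamath2021}, an abstraction of
Colored MNIST \citep{arjovsky2019}. Kamath et al.\ exhibit shortcut prediction
by unregularized empirical risk minimization (ERM), and
\citet[Theorem~4.1]{chen2023} show in a related model that gradient descent
learns the more correlated feature faster. The only earlier proof we know of the
ridge statement is Li's. It expands the objective over four states using
independence, changes variables, splits the result into two scalar convex
problems, and locates the root of each derivative.

Two older ideas lie behind our argument. The logistic risk is a label-free term
plus a term linear in $\E[YX]$ \citep{patrini2016}, and we start from the
standard gradient form of this fact. The rule $x\mapsto\sign(\E[YX]\cdot x)$ is
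the \emph{mean classifier}, which is known to arise under heavy regularization
\citep{vanrooyen2015}. Our observation is that on $\{-1,+1\}^2$, ridge-logistic
regression gives the mean classifier at \emph{every} penalty $\lambda>0$. Any
two corners of the square are equal, opposite, or orthogonal, and this makes the
learned score $t$ at an input $(z,s)$ satisfy
\[
2\lambda t+2p\tanh(t/2)=\gamma z+\rhoavg\,s
\]
for some probability $p$. The left side has the sign of $t$, whatever $p$ is.
When $\rhoavg>\gamma$, the right side has the sign of $s$. This is the
transition.

Section~\ref{sec:model} states the identity and both of Li's theorems.
Appendix~\ref{app:proofs} proves them without using any cited result, and
Appendix~\ref{app:finite} treats finite samples.

\section{Model and Main Results}
\label{sec:model}

The label is $Y\in\{-1,+1\}$ and the input is $X=(Z,S)\in\{-1,+1\}^2$. A weight
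vector $w=(w_Z,w_S)$ defines the classifier $f_w(x)=\sign(w\cdot x)$, where
$\sign(0)=0$. The invariant rule is $f_Z(z,s)=z$ and the shortcut rule is
$f_S(z,s)=s$.

\paragraph{Family model.}
In family $e$, the label is uniform, $Z=YA$, and $S=YB_e$. Here $Y,A,B_e$ are
independent signs with $\E[A]=\gamma\in(0,1]$ and $\E[B_e]=\rho_e\in[-1,1]$.
This is the \emph{noisy} model. The \emph{deterministic} model is the case
$\gamma=1$, in which $Z=Y$. Training uses a mixture of families $e_1,\dots,e_m$
with weights $\alpha_1,\dots,\alpha_m$, so that
\begin{equation}
\label{eq:mean}
\E_{\train}[YX]=(\gamma,\rhoavg),
\qquad
\rhoavg:=\sum_{i=1}^m\alpha_i\rho_{e_i}.
\end{equation}
A test family has the same $\gamma$ and its own shortcut correlation
$\rho_{\test}$. We write $R_{\test}(f)$ for the error probability of $f$ on that
family.

\paragraph{Ridge-logistic training.}
For $\lambda>0$ and $\ell(a)=\log(1+e^{-a})$, the training objective is
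\[
J_\lambda(w)=\E\bigl[\ell(Y\,w\cdot X)\bigr]+\frac{\lambda}{2}\|w\|^2 .
\]
Unmarked expectations and probabilities refer to the training distribution. The
objective is smooth, strictly convex, and coercive, so it has a unique minimizer
$\wh$. The proofs use only that the gradient vanishes there.

\begin{lemma}[Score identity]
\label{lem:score}
Let $(X,Y)$ have any distribution on $\{-1,+1\}^2\times\{-1,+1\}$, and let
$\lambda>0$. For each $x\in\{-1,+1\}^2$, the score $t=\wh\cdot x$ satisfies
\begin{equation}
\label{eq:score}
2\lambda t+2\,\Prob(X=\pm x)\tanh(t/2)=\E[YX]\cdot x .
\end{equation}
Consequently $f_{\wh}(x)=\sign(\E[YX]\cdot x)$.
\end{lemma}

\paragraph{The deterministic regime.}
By \eqref{eq:mean} and the lemma, the learned rule in the family model is the
weighted vote
\begin{equation}
\label{eq:vote}
f_{\wh}(z,s)=\sign(\gamma z+\rhoavg\,s).
\end{equation}
A noiseless invariant bit outvotes any imperfect shortcut, even one that
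receives positive weight.

\begin{theorem}[Deterministic regime; Theorem~1 of \citealp{li2026}]
\label{thm:det}
Let $\gamma=1$, $0<\rhoavg<1$, and $\lambda>0$. Then $0<\wh_S<\wh_Z$, and
$f_{\wh}=f_Z$ makes no errors on any deterministic family.
\end{theorem}

\paragraph{The noisy regime.}
Noise in the invariant bit allows the shortcut to win the vote. This is the main
theorem.

\begin{theorem}[Shortcut transition; Theorem~2 of \citealp{li2026}]
\label{thm:noisy}
In the noisy model, let $\rhoavg>\gamma$ and $\lambda>0$. Then
\[
\wh_Z+\wh_S>0,
\qquad
\wh_Z-\wh_S<0,
\qquad
f_{\wh}=f_S .
\]
Every test family satisfies
\[
R_{\test}(f_{\wh})=\frac{1-\rho_{\test}}{2},
\qquad
R_{\test}(f_{\wh})-R_{\test}(f_Z)=\frac{\gamma-\rho_{\test}}{2}.
\]
The learned rule is therefore strictly worse than $f_Z$ when
$\rho_{\test}<\gamma$, and its error exceeds $1/2$ when $\rho_{\test}<0$.
\end{theorem}

\section{Synthetic Checks}

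Both checks below are exact calculations. Neither is used in the proofs.

\paragraph{The unregularized endpoint.}
In the family model, $2\,\Prob(X=\pm x)=1+\gamma\rhoavg zs$ for $x=(z,s)$. If
$\gamma,|\rhoavg|<1$, setting $\lambda=0$ in \eqref{eq:score} gives
\[
\tanh(t/2)=\frac{\gamma z+\rhoavg s}{1+\gamma\rhoavg zs}=\E[Y\mid X=x],
\]
as it should for a well-specified logistic model. At
$(\gamma,\rhoavg)=(0.5,0.7)$, the values at $(1,1)$ and $(1,-1)$ are $8/9$ and
$-4/13$. They agree with the square-loss ERM values $0.8889$ and $-0.3077$
tabulated by \citet[Section~3]{kamath2021}.

\paragraph{A third coordinate.}
The sign conclusion of Lemma~\ref{lem:score} can fail with three bits. Take
independent agreement variables with means $\mu=(0.9,0.5,0.5)$, and let
$x=(1,-1,-1)$. The zero-gradient equation \eqref{eq:stationary} below holds in
any dimension and shows that $2\lambda\wh\to\mu$ as $\lambda\to\infty$. Since
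$\mu\cdot x=-0.1$, the score at $x$ is negative for large $\lambda$. As
$\lambda\to0$, the weights tend to the unique unregularized minimizer, the
log-odds vector $(\log19,\log3,\log3)$. Its score at $x$ is $\log(19/9)>0$, so
the prediction now depends on the penalty.

\section{Discussion}

Both Li's proof and ours rest on the orthogonality of the diagonals of the
square. Li uses it to separate the objective in the variables $w_Z+w_S$ and
$w_Z-w_S$. Under independence, the two resulting first-order equations can be
rearranged into \eqref{eq:score} at $x=(1,1)$ and $x=(1,-1)$.

The saving comes from moving the label to one side of the equation first. The
rest of the distribution then enters through one coefficient, and we need only
that this coefficient is nonnegative. There are no state probabilities to
compute, no scalar objectives to construct, and no roots to locate. Because $x$
is arbitrary, a single calculation gives both weight inequalities and the
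classifier. It also gives strictness, which the coordinate-swap comparison in
\citet[Section~2]{li2026} does not: on its own, that comparison yields only
$\wh_S\ge\wh_Z$.

The proof also shows which assumptions matter. Theorem~\ref{thm:noisy} uses the
training and test distributions only through their feature--label correlations.
It remains true with unbalanced labels and with arbitrary dependence between the
errors of the two features. For the same reason, the lemma applies to an
empirical distribution, where exact independence generally fails.

\section{Conclusion}

On two sign-valued features, ridge-logistic regression without an intercept
predicts by a correlation-weighted vote. One inner product with the
zero-gradient equation proves this. The shortcut transition is the case in which
the shortcut has the larger vote, and the test risks follow from identifying the
rule.

\appendix

\section{Proofs for the Main Theorems}
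\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
We have $2\ell'(a)=\tanh(a/2)-1$, and $Y\tanh(Ya)=\tanh a$ because $\tanh$ is
odd. So $\nabla J_\lambda(\wh)=0$ reads
\begin{equation}
\label{eq:stationary}
2\lambda\wh+\E\bigl[X\tanh(\wh\cdot X/2)\bigr]=\E[YX].
\end{equation}
Take the inner product with $x$. If $X=\pm x$, then
$(x\cdot X)\tanh(\wh\cdot X/2)=2\tanh(t/2)$. Otherwise $X$ agrees with $x$ in
exactly one coordinate, and $x\cdot X=0$. This gives \eqref{eq:score}, whose
left side has the sign of $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Since $\gamma=1>\rhoavg>0$, the vote \eqref{eq:vote} equals $z$. Hence
$f_{\wh}(X)=Z=Y$ in every family, and the inputs $(1,\pm1)$ give
$\wh_Z>|\wh_S|$. If $\wh_S\le0$, the second coordinate of \eqref{eq:stationary}
would give
\[
\rhoavg
=2\lambda\wh_S+\E\Bigl[\tanh\frac{\wh_Z\,YS+\wh_S}{2}\Bigr]
\le\E\Bigl[\tanh\frac{\wh_Z\,YS}{2}\Bigr]
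=\rhoavg\tanh\frac{\wh_Z}{2}
<\rhoavg ,
\]
which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
Since $\rhoavg>\gamma>0$, the vote \eqref{eq:vote} equals $s$. Hence
$f_{\wh}=f_S$, and the inputs $(1,\pm1)$ give the two weight inequalities. The
error indicators of $f_S$ and $f_Z$ are $(1-YS)/2$ and $(1-YZ)/2$. Their test
risks are therefore $(1-\rho_{\test})/2$ and $(1-\gamma)/2$, which gives the
remaining claims.
\end{proof}

\paragraph{The sign boundary.}
For all parameter values, \eqref{eq:vote} at the input $(1,-1)$ says that
\[
\sign(\wh_Z-\wh_S)=\sign(\gamma-\rhoavg).
\]
This is the exact boundary of \citet[Appendix~A]{li2026}, including the tie at
$\rhoavg=\gamma$.

\section{Supplementary Finite-Sample Result}
\label{app:finite}

\citet[Appendix~B]{li2026} proves a concentration bound for ERM over the two
rules $\{f_Z,f_S\}$ and studies finite-sample ridge-logistic regression by
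simulation. Lemma~\ref{lem:score} lets the same concentration argument cover the
ridge-logistic estimator itself.

\begin{corollary}
Draw $n$ i.i.d.\ training examples, and let $\hat\gamma$ and $\hat\rho$ be the
sample means of $YZ$ and $YS$. For every $\lambda>0$, the empirical
ridge-logistic classifier equals $f_S$ if and only if $\hat\rho>|\hat\gamma|$.
When $\rhoavg>\gamma$, this event has probability at least
\[
1-\exp\!\Bigl(-\frac{n(\rhoavg-\gamma)^2}{8}\Bigr)
 -\exp\!\Bigl(-\frac{n(\rhoavg+\gamma)^2}{8}\Bigr).
\]
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:score} for the empirical distribution, the classifier is
$\sign(\hat\gamma z+\hat\rho s)$. It equals $s$ at all four inputs exactly when
$\hat\rho-\hat\gamma$ and $\hat\rho+\hat\gamma$ are both positive. By the
inequality of \citet{hoeffding1963}, an average of $n$ i.i.d.\ variables in
$[-2,2]$ with mean $\delta>0$ is nonpositive with probability at most
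$\exp(-n\delta^2/8)$. Apply this to $Y(S-Z)$ and $Y(S+Z)$, whose means are
$\rhoavg-\gamma$ and $\rhoavg+\gamma$, and take a union bound.
\end{proof}

\end{document}
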